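# ON THE CRITICAL RATE OF ESTIMATING MINIMAL RISKS FOR SLOWLY VARYING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the current optimal value of a stochastic program with a Lipschitz loss on $[0,1]^m$, $m\ge3$. The observations are independent, and laws $k$ steps apart differ by at most $(k/T)^h$ in total variation, with $T$ and $h$ known. The exponent $h=1/(m-2)$ is critical. For this exponent, the worst loss and at least $T$ observations, the minimax error has exact order $T^{-1/3}(\log T)^{1/2}$ if $m=3$, and $T^{-1/m}(\log T)^{1-2/m}(\log\log T)^{1/m}$ if $m\ge5$. For $m=4$ our bounds differ by a factor $(\log\log T)^{1/2}$. Shorter samples are also covered, which gives, for $m\ne4$, the order of drift compatible with the i.i.d. rate. We also prove, for atomless laws, a converse to the consistency theorem of Gordienko, Ruiz de Chávez and Zaitseva.

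*2020 Mathematics Subject Classification*: Primary 90C15; Secondary 62C20.

*Key words and phrases*: stochastic optimization, slowly varying measures, minimax lower bounds, probability metrics, rate of convergence.

## 1. Motivation

Let $\xi_1,\xi_2,\ldots$ be independent random vectors in a closed set $S\subset\mathbb R^m$, with unknown laws $\mu_1,\mu_2,\ldots$. Write $\mu(g)=\int g\,d\mu$. For a loss $f:\mathcal A\times S\to\mathbb R$, the empirical mean method replaces the minimal risk $R_t^*$ by $L_t^*$, where

$$R_t^*:=\inf_{\alpha}\mu_t(f(\alpha,\cdot)),\qquad L_t^*:=\inf_\alpha\frac1t\sum_{k=1}^tf(\alpha,\xi_k),\qquad \varDelta_t:=|R_t^*-L_t^*|.$$

Gordienko, Ruiz de Chávez and Zaitseva [7] call $\{\mu_t\}$ *slowly varying* in a semimetric $\rho$ if

$$\beta_t:=\frac1t\sum_{k=1}^t\rho(\mu_k,\mu_t)\to0. \tag{1.1}$$

They use $\rho_{\mathcal F}(\mu,\nu):=\sup_\alpha|(\mu-\nu)(f(\alpha,\cdot))|$. Their Theorem 1 gives $E\varDelta_t\to0$ for bounded equicontinuous losses and tight, slowly varying laws. Their Theorem 2, under Lipschitz and moment conditions, bounds the Ky Fan distance of $\varDelta_t$ from zero by $o(t^{-\delta})+\beta_t$ for every $\delta<1/(m+2)$. We ask how far these two theorems can be improved.

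For i.i.d. data on a cube with $m\ge3$, Lipschitz losses admit the rate $t^{-1/m}$ [5]. Our main question is how much drift this rate survives when all estimators are allowed. Logarithmic factors matter here: a slowly varying sequence that does not converge must have $\sum\beta_t/t=\infty$ (see (4.2)), and in Example 1 of [7] the drift decays like a power of $\log t$.

The closest minimax results concern other problems. For Vapnik–Chervonenkis classes and bounded total variation drift per step, the rate was found by Barve and Long [2] and Long [9]. Mazzetto and Upfal [11] found the rates for discrete and smooth densities when drift and error are measured in the same metric. In these works one window of recent observations is optimal.

For general losses, the bounds of Mohri and Muñoz Medina [12] and their adaptive versions [10] add the sampling error of a window to its drift. In our model this gives

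$$\min_{k\le t}\{k^{-1/m}+(k/T)^h\}, \tag{1.2}$$

which for $t\ge T$ is too large by a power of $T$.

Section 2 contains the converse to Theorem 1 of [7]. The main result, Theorem 2 in Section 3, concerns the critical case, in which all spatial scales contribute equally. For i.i.d. data this happens in the plane and produces the factor $\sqrt{\log t}$ of Ajtai, Komlós and Tusnády [1]. With drift it can happen in every dimension $m\ge3$. The hardest perturbations fill a fixed fraction of each scale when $m=3$, but are sparse when $m\ge5$.

The lower bound uses four known ideas: the stopping of a multiscale test function [1], gradual introduction of a perturbation [2], hiding of sparse signals [3], and random coding [14]. Sample sizes that depend on the scale are familiar from multilevel Monte Carlo methods [6, 8]. Our windows also depend on the size of each local coefficient of the loss.

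## 2. Necessary conditions for convergence

**Assumption 1.** The family $\mathcal F=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$ is uniformly bounded, and equicontinuous at every point of $S$.

Let $d$ be the Dudley (bounded Lipschitz) metric, and let $V(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$.

**Theorem 1.** *Suppose that no $\mu_t$ has an atom. Then $E\varDelta_t\to0$ for every loss satisfying Assumption 1 if and only if $\{\mu_t\}$ is tight and slowly varying in $d$.*

**Remark 1.** Atoms have to be excluded. Let $\mu_t$ be the law on two consecutive integers with mean $u_t=\log\log(t+2)$. This sequence is not tight. However, $V(\mu_k,\mu_t)\le|u_k-u_t|$, and the first $t$ laws are carried by $O(u_t)$ points. So the $V$-distance from the empirical measure to $\mu_t$ tends to zero in mean, and the method is consistent for every bounded loss.

## 3. The optimal rate of convergence

In this section $S=[0,1]^m$ and $m\ge3$.

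**Assumption 2.** For all $\alpha,x,y$, we have $|f(\alpha,x)|\le1$ and $|f(\alpha,x)-f(\alpha,y)|\le|x-y|$.

**Definition 1.** For $t\ge1$, $T\ge16$ and $0<h\le1$, let $\mathcal P(t,T,h)$ consist of the sequences $(\mu_1,\ldots,\mu_t)$ such that

$$V(\mu_i,\mu_k)\le(|i-k|/T)^h,\qquad i,k\le t. \tag{3.1}$$

The *minimax error* is

$$\mathcal R(t,T,h):=\sup_f\ \inf_{\widehat R}\ \sup_{\mathcal P(t,T,h)}E|\widehat R-R_t^*|.$$

Here $f$ satisfies Assumption 2, and $\widehat R$ is any measurable function of $\xi_1,\ldots,\xi_t$. It may depend on $f$, $T$ and $h$.

Under (3.1), the quantity (1.1) with $\rho=V$ is at most $(t/T)^h$. Thus $T/t\to\infty$ is a quantitative form of slow variation. The constants $c,C$, and those implicit in $\asymp$, depend only on $m$ and $h$. Put

$$\ell_m(T):=\begin{cases}(\log T)^{1/2},&m=3,\\ (\log T)^{1-2/m}(\log\log T)^{1/m},&m\ge4.\end{cases}$$

**Theorem 2.** *Let $h=1/(m-2)$. If $m=3$ or $m\ge5$, then*

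$$\mathcal R(t,T,h)\asymp t^{-1/m}+T^{-1/m}\ell_m(T). \tag{3.2}$$

*If $m=4$, the lower bound in (3.2) holds, and the upper bound holds with $\ell_4(T)(\log\log T)^{1/2}$ in place of $\ell_4(T)$.*

We have not closed the gap for $m=4$. The other values of $h$ are much easier. We record them to show why $1/(m-2)$ is critical.

**Proposition 1.** *If $h\ne1/(m-2)$, then*

$$\mathcal R(t,T,h)\asymp t^{-1/m}+T^{-1/m}+T^{-h/(2h+1)}.$$

**Corollary 1.** *Let $m=3$ or $m\ge5$, $t\ge16$ and $0<\beta\le1$. Under the condition $V(\mu_i,\mu_k)\le\beta(|i-k|/t)^{1/(m-2)}$, the minimax error has order*

$$t^{-1/m}\bigl(1+\beta^{1-2/m}\ell_m(t)\bigr).$$

*Hence the i.i.d. rate $t^{-1/m}$ is attainable if and only if*

$$\beta=O\bigl((\log t)^{-3/2}\bigr)\quad(m=3),\qquad \beta=O\bigl((\log t)^{-1}(\log\log t)^{-1/(m-2)}\bigr)\quad(m\ge5).$$

Indeed, take $T=t\beta^{2-m}$. If $T\le t^2$, then $\ell_m(T)\asymp\ell_m(t)$. Otherwise both expressions have order $t^{-1/m}$.

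**Remark 2.** (a) The lower bounds use a finite set $\mathcal A$, a loss depending on $t$ and $T$, and densities between $1/2$ and $3/2$. They hold with probability at least $1/4$, and so also in the Ky Fan metric.

(b) The same bounds hold for estimating $\mu_t$ in the Kantorovich metric $W_1$. An estimate of $\mu_t$ gives an estimate of $R_t^*$ with no larger error. Conversely, we estimate $\mu_t(\varphi)$ uniformly over all 1-Lipschitz $\varphi$. Choosing a nearly best fitting law from a countable dense set at most triples the bound.

**Example 1.** No choice of non-random probability weights in $L_t^*$ reduces the worst error below $cT^{-h/(mh+1)}$, which is the order of (1.2) for $t\ge T$. For $m=3$ and $h=1$ this is $cT^{-1/4}$.

Let $\lambda$ be uniform on $[0,1/2]^m$, let $z=(1,\ldots,1)$, and put $\mu_{t-s}=(1-\pi_s)\lambda+\pi_s\delta_z$ with $\pi_s=\min\{1,(s/T)^h\}$. Let $\mathcal F$ consist of all $\varphi-\lambda(\varphi)$ with $\varphi:S\to[0,1]$ 1-Lipschitz. Then $R_t^*=0$. Set $K=\lceil T^{mh/(mh+1)}\rceil$.

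If the ages $s\ge K$ carry at least half the weight, the function $\varphi=\min\{1/2,|x-z|\}$ gives mean error at least $\pi_K/4$. Otherwise let $\varphi$ be the distance to the observations of age less than $K$, truncated at $r=cK^{-1/m}$. For small $c$ we have $\lambda(\varphi)\ge3r/4$, while the weighted mean of $\varphi$ is at most $r/2$. The error is then at least $r/4$.

## 4. Proofs

### 4.1. The proof of Theorem 1

Let $\{\mu_t\}$ be tight and slowly varying in $d$. Under Assumption 1, weak convergence implies convergence in $\rho_{\mathcal F}$ [13]. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\rho_{\mathcal F}\le\varepsilon+C_\varepsilon d$ on the closure of $\{\mu_t\}$. So the sequence is slowly varying in $\rho_{\mathcal F}$, and Theorem 1 of [7] applies.

Conversely, assume consistency for every loss, and put $\bar\mu_t=t^{-1}\sum_{k\le t}\mu_k$. Taking $\mathcal F=\{g\}$ and using the Chebyshev inequality, we get

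$$\bar\mu_t(g)-\mu_t(g)\to0\quad\text{for each bounded continuous }g. \tag{4.1}$$

Suppose that $\{\bar\mu_t\}$ is not tight. Then there are $\varepsilon>0$, times $t_n\uparrow\infty$ and compact sets $K_n\subset S$ escaping to infinity such that $\bar\mu_{t_n}(K_n)\ge2\varepsilon$. Let $K_n'$ be the closed 1-neighbourhood of $K_n$.

Pass to a subsequence along which $\mu_{t_n}$ converges vaguely. The limit is a finite measure, so it gives $K_n'$ mass less than $\varepsilon$ for large $n$. After further thinning, $\mu_{t_i}(K_n')\le\varepsilon$ for all $i>n$. Since there are no atoms, we can choose $r_n\le1$ so that every ball of radius $r_n$ has $\mu_{t_i}$-mass at most $\varepsilon/t_n$ for all $i\le n$.

Let $\mathcal F$ consist of zero and all functions

$$-\bigl(1-\operatorname{dist}(x,Y)/r_n\bigr)^+,\qquad Y\subset K_n,\quad 1\le\#Y\le t_n,\quad n\ge1.$$

Assumption 1 holds, because a bounded set meets only finitely many $K_n'$. By construction $R_{t_n}^*\ge-\varepsilon$. Taking for $Y$ the observations that fall in $K_n$ gives $EL_{t_n}^*\le-2\varepsilon$, a contradiction.

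Hence $\{\bar\mu_t\}$ is tight. Applying (4.1) to $g=\min\{1,(|x|-r)^+\}$ shows that $\{\mu_t\}$ is tight too. Passing to convergent subsequences in (4.1), we get $e_t:=d(\bar\mu_t,\mu_t)\to0$. Finally,

$$\bar\mu_i-\bar\mu_{i-1}=\frac{\mu_i-\bar\mu_i}{i-1}, \tag{4.2}$$

so $d(\mu_k,\mu_t)\le e_k+e_t+\sum_{k<i\le t}e_i/(i-1)$. Averaging over $k$ gives

$$\frac1t\sum_{k\le t}d(\mu_k,\mu_t)\le e_t+\frac2t\sum_{k\le t}e_k\to0.\qquad∎$$

### 4.2. The upper bounds in Theorem 2 and Proposition 1

Let $\mathcal D_j$ be the partition of $S$ into dyadic cubes of side $2^{-j}$, and let $|Q|$ denote volume. For $Q\in\mathcal D_j$ with centre $x_Q$, put

$$p_Q(x):=\mathbf 1_Q(x)\,\bigl(1,\,2^j(x-x_Q)\bigr)\in\mathbb R^{m+1}.$$

We use the following standard form of Dorronsoro's theorem [4]. If $\varphi$ is 1-Lipschitz and $Q_0$ is a dyadic cube, then

$$\sum_{Q\subset Q_0}\operatorname{side}(Q)^{-2}\min_{g\text{ affine}}\int_Q|\varphi-g|^2dx\le C|Q_0|, \tag{4.3}$$

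where the sum is over dyadic cubes.

**Lemma 1.** *There is $A=A(m)\ge1$ such that every 1-Lipschitz $\varphi$ has coefficients $a_Q\in\mathbb R^{m+1}$, $|a_Q|\le A$, satisfying*

$$\Bigl\|\varphi-\varphi(0)-\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal D_j}a_Q\cdot p_Q\Bigr\|_\infty\le C2^{-J},\qquad J\ge0. \tag{4.4}$$

*Moreover, for every finite measure $\nu$ on $S$, with $w_Q:=(\nu(Q)/|Q|)^{1/2}$,*

$$\sum_Q|a_Q|^2w_Q|Q|\le C\nu(S)^{1/2}. \tag{4.5}$$

*Proof.* Let $P_j\varphi$ be the least squares affine fit to $\varphi$ on each cube of $\mathcal D_j$, and put $P_{-1}\varphi=\varphi(0)$. On each cube, $P_j$ preserves constants and is bounded in the uniform norm. Hence $\|\varphi-P_j\varphi\|_\infty\le C2^{-j}$.

Define $a_Q$ by $P_j\varphi-P_{j-1}\varphi=2^{-j}a_Q\cdot p_Q$ on $Q\in\mathcal D_j$. Then (4.4) holds, and

$$|a_Q|^2|Q|\le C4^j\int_Q|\varphi-P_{j-1}\varphi|^2dx.$$

So $|a_Q|\le A$, and by (4.3), $\sum_{Q\subset Q_0}|a_Q|^2|Q|\le C|Q_0|$.

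The maximal cubes with $w_Q>u$ are disjoint, and their total volume is at most $\min\{1,\nu(S)/u^2\}$. Therefore

$$\sum_{Q:\,w_Q>u}|a_Q|^2|Q|\le C\min\{1,\nu(S)/u^2\}.$$

Integrating over $u>0$ gives (4.5). ∎

Let $\hat\mu_{t,k}$ be the empirical measure of the last $k$ observations, and let $\bar\mu_{t,k}$ be its expectation. Put $Z_{Q,k}:=|(\hat\mu_{t,k}-\bar\mu_{t,k})(p_Q)|$. Since $EZ_{Q,k}^2\le C\bar\mu_{t,k}(Q)/k$, the Cauchy–Schwarz inequality and (3.1) give

$$\sum_{Q\in\mathcal D_j}EZ_{Q,k}\le C(2^{jm}/k)^{1/2},\qquad V(\bar\mu_{t,k},\mu_t)\le(k/T)^h. \tag{4.6}$$

Our estimators have the form $\widehat R=\inf_\alpha\widehat I(f(\alpha,\cdot))$, where

$$\widehat I(\varphi):=\varphi(0)+\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal D_j}a_Q\cdot\hat\mu_{t,k_Q}(p_Q).$$

The windows $k_Q$ may depend on $\varphi$. As an infimum of affine functions of finitely many statistics, $\widehat R$ is measurable. It suffices to bound

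$$\mathcal E:=E\sup_{\varphi\ 1\text{-Lipschitz}}|\widehat I(\varphi)-\mu_t(\varphi)|.$$

*The non-critical case.* Take the largest $J$ with $2^{Jm}\le\min\{t,T\}$. For $Q\in\mathcal D_j$ let $k_Q=\min\{t,\lceil(2^{jm}T^{2h})^{1/(2h+1)}\rceil\}$. By (4.4) and (4.6),

$$\mathcal E\le C2^{-J}+C\sum_{j\le J}2^{-j}\Bigl[(2^{jm}/T)^{h/(2h+1)}+(2^{jm}/t)^{1/2}\Bigr].$$

Summing the geometric progressions gives the upper bound in Proposition 1. For $h=1/(m-2)$ the first progression is constant, and this argument gives a full factor $\log T$.

*The critical case.* Let $h=1/(m-2)$ and $\varepsilon=T^{-1/m}$. Let $\ell$ be the logarithmic factor claimed in the upper bound of Theorem 2. Then $\ell^2\ge\log T$, and we may assume $\varepsilon\ell\le1$. Take the largest $J$ with

$$2^{-J}\ge\max\{\varepsilon\ell,t^{-1/m}\}.$$

The error in (4.4) is then of the required order, and $J+1\le C\log T$.

Put $b_i=2^i\sqrt{i+1}/\ell$ for $i\ge0$, and let $i^*$ be the first index with $b_i\ge A$. Since $b_i\le3b_{i-1}$, we have $1\le b_{i^*}\le3A$ and $i^*+1\le C\log\log T$.

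Define the *rank* of $Q$ as the first $i$ with $|a_Q|\le b_i$. A cube of $\mathcal D_j$ of rank $i$ receives the window

$$k_Q=\min\{t,\lceil K_{j,i}\rceil\},\qquad K_{j,i}:=2^{j(m-2)}4^{-i}\varepsilon^{-2}.$$

Thus larger coefficients get shorter windows. For $j\le J$ and $i\le i^*$,

$$K_{j,i}\le T,\qquad K_{j,i}2^{-jm}\ge\ell^24^{-i}\ge c(i+1),\qquad (K_{j,i}/T)^h=2^j\varepsilon4^{-ih}. \tag{4.7}$$

In particular $\lceil K_{j,i}\rceil\le CK_{j,i}$.

We first bound the bias. The terms of level $j$ and rank $i$ have disjoint supports, so their sum has uniform norm at most $C2^{-j}b_i$. By (4.6) and (4.7), replacing each $\bar\mu_{t,k_Q}$ by $\mu_t$ costs at most $C\varepsilon\Sigma\log T$, where

$$\Sigma:=\sum_{i\le i^*}b_i4^{-ih}=\frac1\ell\sum_{i\le i^*}2^{i(1-2h)}\sqrt{i+1}.$$

There are three cases:

- if $m=3$, then $\Sigma\le C/\ell$;
- if $m=4$, then $\Sigma\le C(\log\log T)^{3/2}/\ell$;
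- if $m\ge5$, the last term dominates, and $\Sigma\le C4^{-i^*h}\le C(\ell^{-2}\log\log T)^h$.

For $m\ge5$ we have $\ell^{1+2h}=\log T\,(\log\log T)^h$. So in every case $\Sigma\log T\le C\ell$, and the bias is at most $C\varepsilon\ell$.

It remains to bound the supremum over $\varphi$ of

$$\sum_{j\le J}2^{-j}\sum_{Q\in\mathcal D_j}|a_Q|Z_{Q,k_Q}. \tag{4.8}$$

The terms with $\lceil K_{j,i}\rceil>t$ add up to at most $A\sum_{j\le J}2^{-j}\sum_QZ_{Q,t}$. By (4.6), the expectation of this is at most $C2^{J(m/2-1)}t^{-1/2}\le Ct^{-1/m}$.

For the other terms define

$$\nu:=\text{Lebesgue measure}+\mu_t+\sum_k(\bar\mu_{t,k}-\mu_t)^+,$$

where $k$ runs over the distinct values $\lceil K_{j,i}\rceil\le t$. This measure dominates each of these $\bar\mu_{t,k}$. All $K_{j,i}$ have the form $2^n\varepsilon^{-2}\le T$ with $n\in\mathbb Z$, so (4.6) gives $\nu(S)\le C$.

For $Q\in\mathcal D_j$ and $k=\lceil K_{j,i}\rceil\le t$, put $\zeta_{Q,i}=Z_{Q,k}(k/\nu(Q))^{1/2}$. Put $\zeta_{Q,i}=0$ if $k>t$. When $k\le t$,

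$$2^{-j}Z_{Q,k}\le\varepsilon\,w_Q|Q|\,2^i\zeta_{Q,i}. \tag{4.9}$$

By (4.7), $k\nu(Q)\ge c(i+1)$. The Bernstein inequality, applied to each coordinate of $p_Q$, therefore gives

$$P(\zeta_{Q,i}>u)\le Ce^{-cu\sqrt{i+1}},\qquad u\ge\sqrt{i+1}.$$

Consequently, for a large enough constant $D\ge1$, the variables

$$Y_Q:=\zeta_{Q,0}+\sum_{i=1}^{i^*}4^i\zeta_{Q,i}^2\mathbf 1\{\zeta_{Q,i}>D\sqrt{i+1}\}$$

satisfy $EY_Q\le C$. They do not depend on $\varphi$.

If $Q$ has rank $i$, then

$$|a_Q|2^i\zeta_{Q,i}\le3D\ell|a_Q|^2+Y_Q/\ell. \tag{4.10}$$

For $i=0$ this follows from $|a_Q|\le1/\ell$. For $i\ge1$ we have $b_i/3\le|a_Q|\le b_i$. If $\zeta_{Q,i}\le D\sqrt{i+1}$, then $2^i\zeta_{Q,i}\le D\ell b_i\le3D\ell|a_Q|$. Otherwise the left side of (4.10) is at most $4^i\zeta_{Q,i}^2/\ell$.

By (4.9), (4.10) and (4.5), the remaining part of (4.8) is, for all $\varphi$ simultaneously, at most

$$C\varepsilon\ell+\frac\varepsilon\ell\sum_{j\le J}\sum_{Q\in\mathcal D_j}w_Q|Q|Y_Q.$$

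Since $\sum_{Q\in\mathcal D_j}w_Q|Q|\le\nu(S)^{1/2}$, its expectation is at most $C\varepsilon(\ell+\ell^{-1}\log T)\le C\varepsilon\ell$. ∎

### 4.3. The lower bounds in Theorem 2 and Proposition 1

Fix a non-zero $\psi\in C_c^\infty((0,1)^m)$ with $|\nabla\psi|\le1$ and Hessian of operator norm at most $1/m$. Put $\gamma=\int|\nabla\psi|^2\le1$. For $Q=y+2^{-j}[0,1]^m$, let $\psi_Q(x)=2^{-j}\psi(2^j(x-y))$. If $U$ is a union of cubes of $\mathcal D_j$, let $\psi_{j,U}$ be the sum of the corresponding $\psi_Q$. Then

$$|\nabla\psi_{j,U}|\le\mathbf 1_U,\qquad|\operatorname{div}\nabla\psi_{j,U}|\le2^j\mathbf 1_U.$$

For $i<j$, the gradient of $\psi_{i,U}$ oscillates by at most $2^{i-j}$ on a cube of $\mathcal D_j$. Since $\int\nabla\psi_Q=0$, it follows that $|\int\nabla\psi_{i,U}\cdot\nabla\psi_{j,U'}|\le2^{i-j}|U'|$.

Fix an integer $B$ with $4\cdot2^{-B}\le\gamma/10$. If $j$ runs over $n$ distinct multiples of $B$ and $|U_j|,|U_j'|\le q$, then summing the cross terms gives

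$$\Bigl|\int\nabla\sum_j\psi_{j,U_j}\cdot\nabla\sum_j\psi_{j,U_j'}-\gamma\sum_j|U_j\cap U_j'|\Bigr|\le\frac{\gamma nq}{10}. \tag{4.11}$$

Let $\chi(y)=\min\{1,(2-2y)^+\}$ for $y\ge0$.

**Lemma 2.** *Let $b$ be an integer with $M:=2^{mb}\ge16$, and put $q=M^{-2}$. Let $\mathcal J$ consist of $n$ consecutive multiples of $B$, all at least $2b+2$. Suppose that positive numbers $v$ and $k_j$, $j\in\mathcal J$, satisfy*

(a) $v\sum_j2^j\le1/2$;

(b) $\min\{t,k_j\}\,v^24^j\le\frac1{32}2^{jm}\log M$ *for each $j$;*

(c) $\frac12vq\sum_j2^j|\chi(s/k_j)-\chi(s'/k_j)|\le(|s-s'|/T)^h$ *for all $s,s'\ge0$.*

*Then there is a loss satisfying Assumption 2 such that every estimator, for some sequence in $\mathcal P(t,T,h)$, has error at least $c\,v\min\{nq,\sqrt{nq}\}$ with probability at least $1/4$. Here $c$ depends only on $m$.*

*Proof. Step 1: the distributions.* Assign the $M$ cubes of $\mathcal D_b$ cyclically to the successive levels in $\mathcal J$, and let $W_j$ be the cube assigned to $j$. The *blocks* of level $j$ are the cubes of $\mathcal D_{j-b}$ inside $W_j$. There are $N_j=q2^{jm}$ of them, and each contains $M$ cubes of $\mathcal D_j$. A *pattern* is a union of one such cube from each block. Its volume is $q$.

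A given pattern agrees in more than half the blocks with at most $2^{N_j}M^{N_j/2}$ patterns. Greedy selection therefore gives a family $\mathcal C_j$ of at least $(\sqrt M/2)^{N_j}\ge M^{N_j/4}$ patterns whose pairwise intersections have volume at most $q/2$.

For $\theta=(U_j)\in\prod_j\mathcal C_j$, let $\mu_{t-s}^\theta$, $0\le s<t$, have density

$$1-v\sum_{j\in\mathcal J}\chi(s/k_j)\operatorname{div}\nabla\psi_{j,U_j}. \tag{4.12}$$

By (a), this is a probability density with values in $[1/2,3/2]$, and it remains one if a term is deleted. By (c), the sequence belongs to $\mathcal P(t,T,h)$.

*Step 2: two mixtures that are hard to distinguish.* Form $H_j\ge M^{N_j/4}/3$ disjoint pairs in $\mathcal C_j$. Using independent fair coins, put one member of each pair into $\mathcal C_j^+$ and the other into $\mathcal C_j^-$. Let $P^\pm$ be the law of the sample when $\theta$ is uniform on $\Theta^\pm:=\prod_j\mathcal C_j^\pm$.

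We pass from $P^+$ to $P^-$ by changing one level at a time. At level $j$, convexity of $V$ and independence of the coins allow us to fix the patterns at all other levels. Let $g_U$ be the density of the whole sample when $U_j=U$, and let $g_0$ be its density when term $j$ is deleted from (4.12).

At most $\min\{t,k_j\}+1$ observations involve this term. So, by (a) and (b),

$$\int\frac{g_U^2}{g_0}\le\exp\bigl\{2qv^24^j(\min\{t,k_j\}+1)\bigr\}\le e^{1/2}M^{N_j/16}.$$

The difference of the two mixtures is $H_j^{-1}\sum\pm(g_U-g_{U'})$, summed over the pairs with independent signs. Its $L_1$-norm is at most its norm in $L_2(1/g_0)$, where the cross terms vanish in expectation. The expected $V$-distance at this step is therefore at most

$$\bigl(e^{1/2}M^{N_j/16}/H_j\bigr)^{1/2}\le3\cdot2^{-3N_j/8}.$$

The $N_j$ are distinct powers of two, all at least $64$. Summing over $j$, we can fix the coins so that

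$$V(P^+,P^-)\le1/2. \tag{4.13}$$

*Step 3: Lipschitz test functions.* Put $\Lambda=5\sqrt{nq}$ and $G_\theta=\sum_j\psi_{j,U_j}$. We construct $F_\theta=\sum_j\psi_{j,\widetilde U_j}$, with $\widetilde U_j\subset U_j$, in order of increasing $j$. Let $F_{<j}$ be the sum already constructed. In each block of level $j$, keep the cube of $U_j$ if and only if $|\nabla F_{<j}|\le\Lambda$ at some point of that block.

On $W_j$, the function $F_{<j}$ contains only levels $i\le j-BM\le j-b-1$. Hence its gradient oscillates by at most $\sum_i2^{i-j+b}\le1$ on a block. Considering the finest retained cube that contains a given point, we obtain

$$\|\nabla F_\theta\|_\infty\le\Lambda+2. \tag{4.14}$$

At most $n/M$ earlier levels are assigned to $W_j$. So (4.11) gives

$$\int_{W_j}|\nabla F_{<j}|^2\le2nq/M=2nq|W_j|.$$

On a discarded block, $|\nabla F_{<j}|>\Lambda$ everywhere. The fraction of discarded blocks is thus at most $2nq/\Lambda^2<1/10$, and $|\widetilde U_j|\ge0.9q$.

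Applying (4.11) again, for $\theta\in\Theta^+$ and $\theta'\in\Theta^-$ we get

$$\int\nabla F_\theta\cdot\nabla G_\theta\ge0.8\gamma nq,\qquad\int\nabla F_\theta\cdot\nabla G_{\theta'}\le0.6\gamma nq. \tag{4.15}$$

*Step 4: the loss.* Take $\mathcal A=\Theta^+$ and

$$f(\theta,x)=\frac{\int_SF_\theta(y)\,dy-F_\theta(x)}{\sqrt m\,(\Lambda+2)}.$$

Assumption 2 follows from (4.14). Integration by parts gives

$$\mu_t^{\theta'}(f(\theta,\cdot))=-\frac{v}{\sqrt m\,(\Lambda+2)}\int\nabla F_\theta\cdot\nabla G_{\theta'}.$$

Put $u=v\gamma nq/(\sqrt m(\Lambda+2))$. By (4.15), $R_t^*\le-0.8u$ on $\Theta^+$ and $R_t^*\ge-0.6u$ on $\Theta^-$.

Comparing an estimator with $-0.7u$ gives a test between $P^+$ and $P^-$. By (4.13), its average error probability is at least $1/4$. Whenever the test errs, the estimator errs by at least $u/10\ge cv\min\{nq,\sqrt{nq}\}$. ∎

*One level.* Take $n=1$ and $b=2$. Since $|\chi(y)-\chi(y')|\le2|y-y'|^h$, each of the following choices satisfies (a)–(c).

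- Let $j\ge6$ be the least multiple of $B$ with $2^{jm}\ge\min\{t,T\}$, and put $k_j=T$ and $v=2^{-j}/8$. This gives the lower bound $c(t^{-1/m}+T^{-1/m})$.
- Let $j\ge6$ be the least multiple of $B$, and put $k_j=T^{2h/(2h+1)}$ and $v=2^{-j}k_j^{-1/2}/8$. This gives $cT^{-h/(2h+1)}$.

This proves Proposition 1. The first choice also gives the term $t^{-1/m}$ in Theorem 2, and the whole lower bound when $T$ is bounded by a constant.

*Many levels.* Let $h=1/(m-2)$ and let $T$ be large. Put

$$n=\Bigl\lfloor\frac{\log_2T}{4mB}\Bigr\rfloor,\qquad\mathcal J=\{Bp:n<p\le2n\}.$$

For any $M=2^{mb}$ with $16\le M\le\sqrt n$, set

$$v=c_0\Bigl(\frac{M^{2m-4}\log M}{T}\Bigr)^{1/m},\qquad k_j=T\bigl((m-2)vq2^j\bigr)^{m-2}.$$

Condition (a) holds for large $T$, because $2^j\le T^{1/(2m)}$ and $v\le CT^{-1/m}\log T$. Condition (b) holds for small $c_0=c_0(m)$, because

$$k_jv^24^j=(m-2)^{m-2}c_0^m\,2^{jm}\log M.$$

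To check (c), note that $vq2^j=h(k_j/T)^h$. The function $s\mapsto\frac12vq2^j\chi(s/k_j)$ varies only on $(k_j/2,k_j)$, where the absolute value of its slope is

$$hk_j^{h-1}T^{-h}\le hs^{h-1}T^{-h}.$$

These intervals are disjoint, so each level can use the full permitted drift during its own period. Integrating, the left side of (c) is at most $|s^h-s'^h|/T^h\le(|s-s'|/T)^h$.

Since $nq\ge1$, Lemma 2 yields

$$\mathcal R(t,T,h)\ge c\,T^{-1/m}\sqrt n\,M^{1-4/m}(\log M)^{1/m}.$$

For $m=3$ take $M=64$. For $m\ge4$ take the largest admissible $M$, so that $M\asymp\sqrt n$. Since $n\asymp\log T$, the right side has order $T^{-1/m}\ell_m(T)$ in both cases. This completes the proof of Theorem 2. ∎

**Remark 3.** The upper bound in Theorem 2 cannot be derived from metric entropy alone, which is the tool used in [7].

Consider the functions $\sum_Qu_Q\psi_Q$ with $|u_Q|\le1$, centred to have integral zero. They satisfy Assumption 1. Their $\varepsilon$-entropy in the uniform norm is $O(\varepsilon^{-m})$, as for Lipschitz functions. Indeed, for accuracy $C2^{-r}$ it suffices to drop the levels above $r$ and round the coefficients of level $j$ to multiples of $4^{j-r}$.

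For this class, repeat the last construction with $b=2$ and the loss $\int G_\theta-G_\theta$. By (4.11), the optimal values on $\Theta^+$ and $\Theta^-$ differ by at least $cvnq$. Every estimator then has worst-case error at least $cT^{-1/m}\log T$, which for $t\ge T$ is of larger order than the upper bound in Theorem 2.
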